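# Online HodgeRank with Score-Driven Preferential Attachment: Global Convergence on Cyclic Data and Maximal Lotteries

Claude

*Autonomous unpublished manuscript*

**Abstract**—Preferential attachment sampling directs crowdsourced comparisons toward the items that currently rank high. Its analysis in online HodgeRank required the sampling scores to be frozen. We close the feedback loop, drawing a pair with probability proportional to a base weight times $e^{\eta(s_i+s_j)}$, where $s$ is the current score vector. With Robbins-Monro steps, the scores converge almost surely to a unique limit for every $\eta>0$ and every connected graph, however cyclic the preferences are. The same holds for Elo when no pair is decided unanimously. Among continuously differentiable sampling kernels, only exponentials give a unique limit at every strength on every weighted graph. On the complete graph with equal base weights, the limiting item weights tend to the maximum-entropy maximal lottery as $\eta\to\infty$. For HodgeRank on that design, we also give a finite-sample bound that is polynomial in the number of items for fixed $\eta\ge1$. We further show that a slow, sublogarithmic increase of $\eta$ reaches the lottery almost surely, whereas $\eta_t\ge5\log t$ can fail. Global convergence of tabular online IPO, and of tabular on-policy DPO without unanimous pairs, follows at every temperature.

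**Index Terms**—Elo rating, HodgeRank, maximal lottery, paired comparison, preference optimization, preferential attachment, stochastic approximation.

## I. INTRODUCTION

Crowdsourced evaluation of multimedia quality relies on paired comparisons, which raters find easier than absolute grades. The resulting data arrive as a stream, and they are often cyclic because raters attend to different features of different pairs. HodgeRank [2] separates such data into a score vector and a cyclic residual. Xu, Xiong, Huang and Yao [1] gave an online version that changes two scores per comparison.

Often only the best items matter. For this purpose, [1] proposed preferential attachment sampling, in which highly rated items are compared more often. The theory there uses a fixed preliminary estimate of the scores, so that the samples are independent. Refreshing the estimate is suggested for practice, and convergence under dependent sampling is left open.

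Cyclic data make this question difficult. When the residual is nonzero, the batch scores depend on how often each pair is sampled. With feedback, the scores change the sampling, and the sampling changes the scores that the algorithm is trying to reach. The mean update is in general no longer a gradient. One might expect the leaders to rotate forever around a preference cycle, or early luck to decide the ranking. Even if the scores settle, it is unclear what they measure.

This paper answers these questions. The contributions are four-fold.

1. With attachment weights exponential in the scores, online HodgeRank and Elo have a unique limit and converge to it almost surely. No transitivity or weak-feedback condition is needed. The graph is any connected graph, and Elo requires only that no pair be decided unanimously.
2. The exponential form is forced. Every other continuously differentiable kernel, raised to a suitable power, has two stable limits on a weighted cycle of four or five items.
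3. On the complete graph with equal base weights, strong attachment changes the voting rule being computed. Uniform sampling gives the Borda ranking. Strong attachment approaches a maximal lottery and ranks a Condorcet winner first.
4. For HodgeRank on that design, we bound the number of comparisons needed and locate the admissible growth of the attachment strength at the logarithmic scale.

The same recursion is stochastic gradient descent for two standard methods of training from human preferences, DPO and IPO, when each response has its own parameter. The first result therefore gives their global convergence with on-policy samples and intransitive preferences.

Section II reviews earlier work. Section III describes the algorithm and states the results, and Section IV gives examples and applications. Section V concludes. All proofs are in the Appendix.

## II. RELATED WORK

### A. HodgeRank and Online Rating

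On a complete graph with equal weights, HodgeRank reduces to the Borda count [2]. Its online form [1] is the linear counterpart of Elo's rule [3]. Olesker-Taylor and Zanetti [4] analyze Elo under a Bradley-Terry model and a fixed schedule. Hamilton, Kalenkova and Roughan [5] show that, with intransitive preferences, the fixed point depends on the schedule. Rating-dependent matching for players with fixed skills is studied in [6]. Here the schedule depends on the ratings and the preferences are arbitrary.

### B. Maximal Lotteries and Learning in Games

A maximal lottery [7] is a distribution over items that no item beats on average. It has a strong axiomatic justification [8]. Balduzzi *et al.* [9] proposed replacing Elo by Nash averaging, which rates each item against the maximal lottery of largest entropy.

Several adaptive procedures approach maximal lotteries. They use averages of iterates [10], urns that compare three items at a time [11], or urns with mutation [12]. Individual Q-learning [13] and regularized mirror descent [14] converge in zero-sum games, but they divide each update by a sampling probability. The algorithm studied here has no such correction.

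Our Lyapunov function is of the type introduced by Volterra for conservative population dynamics [15]. Related functions are used for min-max gradient flows in [16]. The new point is that, for zero-sum score updates and exponential attachment, this function decreases on every graph and for every increasing link.

### C. Preference Optimization

DPO [17] and IPO [18] fit a policy to paired comparisons. The closest earlier result is due to Calandriello *et al.* [19]. They identify the stationary point of online IPO as a regularized Nash equilibrium, and show that the identification does not extend to online DPO in general. Convergence for general preferences has been proved for mirror descent [20] and extragradient [21] variants, and online DPO has been analyzed under Bradley-Terry preferences [22]. To our knowledge, global convergence of the unmodified stochastic gradient rules, with cyclic preferences and arbitrary temperature, was not known.

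## III. ONLINE HODGERANK WITH SCORE-DRIVEN SAMPLING

### A. Self-Consistent Scores

Let $G=(V,E)$ be a connected graph on $n\ge2$ items, with base weights $a_{ij}=a_{ji}>0$ on its edges. Loops are allowed, and drawing a loop is an idle step. A comparison of $i$ with $j$ returns an outcome in $[-1,1]$ whose mean, given the past, is $\bar Y_{ij}=-\bar Y_{ji}$. For binary votes, $\bar Y_{ij}=2\,\mathbf{Prob}\{i\text{ beats }j\}-1$.

A *link* is an odd $C^1$ function $\psi$ with $0<\psi'\le L$ that is either the identity or bounded. The identity gives HodgeRank, $\tanh(u/2)$ gives Elo, and $\operatorname{erf}$ gives a Thurstone-Mosteller version. Our only assumption on the data is
$$\bar Y_{ij}\in\psi(\mathbb R)\quad\text{for every edge.}\tag{1}$$
This is automatic for HodgeRank. For the other two links it excludes unanimous pairs.

Given positive edge weights $q$, the batch score is the zero-sum solution of
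$$\sum_{j\sim i}q_{ij}\big(\bar Y_{ij}-\psi(s_i-s_j)\big)=0,\qquad i\in V.\tag{2}$$
For HodgeRank, the terms in parentheses are the curl and harmonic parts of the data.

Fix an attachment strength $\eta>0$, and define
$$p_{ij}(s)=\frac{a_{ij}e^{\eta(s_i+s_j)}}{Z(s)},\qquad F_i(s)=\sum_{j\sim i}p_{ij}(s)\big(\bar Y_{ij}-\psi(s_i-s_j)\big),\tag{3}$$
where $Z(s)$ makes $p$ a probability distribution on $E$. We call $s$ *self-consistent* if $F(s)=0$. Such a vector is the batch score for the sampling law that it induces.

### B. The Online Algorithm

The step sizes $\gamma_t\in(0,1/2]$ are deterministic. We write $\mathcal F_t$ for the history before step $t$.

---

**Algorithm 1:** Online Rating with Score-Driven Attachment.

1. Start from any $s_0$ with $\sum_i s_0(i)=0$.
2. At time $t$, draw an edge $\{i,j\}$ from $p(s_t)$. If it is not a loop, observe the outcome $Y_t$ of $i$ against $j$.
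3. Compute $g_t=Y_t-\psi(s_t(i)-s_t(j))$.
4. Set $s_{t+1}(i)=s_t(i)+\gamma_tg_t$ and $s_{t+1}(j)=s_t(j)-\gamma_tg_t$. Leave all other scores unchanged.

---

The scores always sum to zero, and the mean increment is $\gamma_tF(s_t)$. For the identity link, steps 3 and 4 are the update of [1].

### C. Global Convergence

Let $s^*$ be self-consistent. Put $v=s-s^*$ and $c_{ij}=a_{ij}e^{\eta(s_i^*+s_j^*)}$, and define
$$U(s)=\sum_i\frac{e^{-\eta v_i}-1+\eta v_i}{\eta^2}.\tag{4}$$
As $\eta\to0$, this expression tends to the usual squared error $\|v\|_2^2/2$. The following identity is the basis of the analysis.

*Lemma 1:* For every $s$, we have $\langle\nabla U(s),F(s)\rangle=-D(s)/Z(s)$, where
$$D(s)=\sum_{\{i,j\}\in E}c_{ij}\,\frac{e^{\eta v_i}-e^{\eta v_j}}{\eta}\,\big(\psi(s_i-s_j)-\psi(s_i^*-s_j^*)\big).\tag{5}$$
Every term is nonnegative, and $D(s)=0$ only if $v$ is constant.

The cyclic residual does not appear in (5). It cancels because it is divergence-free.

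*Theorem 1:* Let $G$ be connected, let $\psi$ be a link, let $\bar Y$ satisfy (1), and let $\eta>0$.

(a) There is exactly one zero-sum self-consistent vector $s^*$.

(b) If $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t^2<\infty$, then $s_t\to s^*$ almost surely from every start.

(c) Let $\lambda_1$ be the smallest nonzero eigenvalue of the Laplacian with weights $p_{ij}(s^*)\psi'(s_i^*-s_j^*)$. If $\gamma_t=a/(t+t_0)$ with $a>1/(2\lambda_1)$, then $\sqrt t\,\|s_t-s^*\|_2$ is bounded in probability.

Feedback thus preserves the $t^{-1/2}$ rate of independent sampling.

### D. Other Attachment Rules

The rules suggested in [1] are $p_{ij}\propto s_is_j$ and $p_{ij}\propto e^{\eta s_is_j}$. Another common choice favors pairs with close scores. To cover all of these, consider
$$p_{ij}(s)\propto a_{ij}K(s_i,s_j)^\lambda,\tag{6}$$
with a kernel $K$ and a strength $\lambda>0$. Define $F$ and self-consistency as before. A self-consistent vector is *stable* if all eigenvalues of the Jacobian of $F$ there, restricted to zero-sum vectors, have negative real part.

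Let $I$ be an open interval with $|\psi(b-c)|<1$ for all $b,c\in I$. For Elo any interval qualifies, and for HodgeRank any interval of length at most one.

*Theorem 2:* Let $K:I\times I\to(0,\infty)$ be symmetric and $C^1$.

(a) Suppose $K(b,c)=Ce^{\eta(b+c)}$ for some real $\eta$. Then, for every $\lambda$, connected weighted graph and $\bar Y$ satisfying (1), there is at most one self-consistent vector with a given sum.

(b) Otherwise, there are a strength $\lambda$, a weighted cycle on four or five items, and data $\bar Y$ in $(-1,1)$ satisfying (1), for which $I^n$ contains two distinct stable self-consistent vectors with the same sum.

In case (b), the limit of the mean dynamics $\dot s=F(s)$ depends on where it starts.

### E. Strong Attachment and Maximal Lotteries

The rest of this section concerns the *complete design*: $G$ is complete, $a_{ij}=1$ for $i\ne j$, and any loops have weight at most one.

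Write $s^\eta$ for the limit in Theorem 1, and let $w^\eta$ be the probability vector proportional to $(e^{\eta s_i^\eta})_i$. A probability vector $u$ is a *maximal lottery* if $(\bar Yu)_i\le0$ for all $i$. Maximal lotteries form a nonempty compact convex set, so exactly one of them, $\bar w$, has the largest entropy.

*Theorem 3:* Consider the complete design, any link, and data satisfying (1). Put $\epsilon=L\log n/\eta$.

(a) $\max_i(\bar Yw^\eta)_i\le\epsilon$.

(b) If $S\ne\emptyset$ and $\bar Y_{ij}\ge\Delta>0$ for all $i\in S$ and $j\notin S$, then $w^\eta(V\setminus S)\le\epsilon/\Delta$. In particular, an item that beats every other by margin $\Delta$ is ranked first once $\eta>2L\log n/\Delta$.

(c) As $\eta\to\infty$,
$$w^\eta\to\bar w,\qquad s_i^\eta-\max_js_j^\eta\to\psi^{-1}\big((\bar Y\bar w)_i\big).$$

For the identity link, $w^\eta$ is the logit equilibrium [23] of the game $\bar Y$, and these are standard properties of entropy regularization. The theorem shows that they survive for nonlinear links. In particular, Nash averaging [9], applied to $\bar Y$, is the limit of Elo under increasingly selective matchmaking.

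### F. Sample Complexity and Annealing

The next two results concern HodgeRank started from $s_0=0$.

*Theorem 4:* Consider the complete design with the identity link and $s_0=0$.

(a) There is an absolute constant $C$ with the following property. For $\eta\ge1$ and $\delta\in(0,1)$, there is a choice $\gamma_t=a/(t+t_0)$, depending only on $n,\eta,\delta$, such that for every $\bar Y$ and each $t\ge1$, with probability at least $1-\delta$,
$$\|s_t-s^\eta\|_2^2\le\frac{n^{C\eta}}{\delta^2\,t}.$$

(b) There is an instance with three items for which, for all $\eta$ and all step sizes,
$$\mathbf{Prob}\{\|s_t-s^\eta\|_\infty\le1/15\}\le2te^{-\eta/5}.$$

Exponential dependence on $\eta$ is therefore unavoidable. The constant $C$ in our proof is large, so part (a) is a guarantee of polynomial growth in $n$ and not a practical estimate.

To reach the maximal lottery itself, let step $t$ use a deterministic strength $\eta_t\ge1$. Let $w_t$ be the probability vector proportional to $(e^{\eta_ts_t(i)})_i$.

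*Theorem 5:* Consider the complete design with the identity link, $s_0=0$, and $\gamma_t=\frac12(t+1)^{-2/3}$.

(a) Suppose $\eta_t\to\infty$, $\eta_t=o(\log t)$ and $|\eta_{t+1}-\eta_t|=O(1/t)$. Then for every $\bar Y$, almost surely,
$$w_t\to\bar w,\qquad s_t(i)-\max_js_t(j)\to(\bar Y\bar w)_i.$$

(b) Suppose $\eta_t\ge5\log t$ for all large $t$. Then there is an instance with three items in which, with positive probability, the Condorcet winner is ranked last at every time $t\ge1$.

The schedule $\eta_t=\sqrt{\log(t+3)}$ satisfies (a) and needs no knowledge of the data. The logarithmic scale is analogous to that of simulated annealing [24].

## IV. EXAMPLES AND APPLICATIONS

### A. Two Triangles

Use HodgeRank on the complete design, with $\bar Y_{12}=\bar Y_{13}=0.2$ and $\bar Y_{23}=1$. Item 1 beats both rivals, but uniform sampling ranks item 2 first because its row sum is larger. By Theorem 3, item 1 is ranked first for every $\eta\ge11$.

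Next take an intransitive triangle, with $\bar Y_{12}=\alpha$, $\bar Y_{23}=\beta$ and $\bar Y_{31}=\kappa$ all positive. The unique maximal lottery is proportional to $(\beta,\kappa,\alpha)$. Under the schedule of Theorem 5(a), the three scores converge to a tie and $w_t$ converges to this lottery.

### B. On-Policy DPO and Online IPO

Consider one prompt with $n$ responses, a reference policy $\rho$ of full support, and a policy $\pi_\theta(i)\propto\rho_ie^{\theta_i}$. Each step draws two responses independently from $\pi_\theta$ and observes a winner $i$ and a loser $j$. It then takes a gradient step of size $\alpha_t$, without differentiating through the sampling, on one of the losses
$$\ell_{\rm DPO}=\log\big(1+e^{-\beta(\theta_i-\theta_j)}\big),\qquad \ell_{\rm IPO}=\Big(\theta_i-\theta_j-\frac1{2\beta}\Big)^2.$$
Both procedures are instances of Algorithm 1, with $a_{ij}=2\rho_i\rho_j$ and loop weights $\rho_i^2$.

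| Method | $s$ | $\psi(u)$ | $\eta$ | $\gamma_t$ |
|---|---|---|---|---|
| DPO | $\beta\theta$ | $\tanh(u/2)$ | $1/\beta$ | $\alpha_t\beta^2/2$ |
| IPO | $2\beta\theta$ | $u$ | $1/(2\beta)$ | $2\alpha_t$ |

*Corollary:* Let $\beta>0$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. In this setting, the online IPO policy converges almost surely to a limit independent of the initialization, for all preference probabilities. The same holds for on-policy DPO when all preference probabilities lie in $(0,1)$.

To see this, center the scores and apply Theorem 1 from a time after which $\gamma_t\le1/2$. For uniform $\rho$, Theorem 3 shows that both limits tend to $\bar w$ as $\beta\to0$.

### C. Systems Against Test Items

Let $G$ be complete bipartite with unit weights, for example between codecs and test clips. Let $M_{ij}=\bar Y_{ij}$ be an arbitrary payoff matrix with entries in $[-1,1]$. Rule (3) then draws a row and a column independently, from distributions $x$ and $y$.

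For the identity link, self-consistency implies $x\propto e^{\eta My}$ and $y\propto e^{-\eta M^{\top}x}$. Under the step condition of Theorem 1(b), Algorithm 1 therefore converges to the logit equilibrium of any zero-sum matrix game. It uses one noisy entry and two coordinate updates per step.

## V. CONCLUSIONS

Scores can be fed back into the sampler of online HodgeRank or Elo without losing convergence on cyclic data, provided that the attachment is exponential. No other $C^1$ kernel has this guarantee for all strengths and weighted graphs. On the complete design, the attachment strength moves the outcome from the Borda ranking toward the maximal lottery.

Several questions remain. Theorem 4 leaves a gap between $e^{\Omega(\eta)}$ and $n^{O(\eta)}$. Theorems 4 and 5 are proved only for the identity link. Theorem 2 does not classify the kernels that are safe on the complete design alone. The results on DPO and IPO do not cover models in which responses share parameters.

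## APPENDIX: PROOFS

### A. Two Tools

*Lemma 2 (Robbins-Siegmund [25]):* Let $X_t,\alpha_t,\beta_t,\zeta_t$ be nonnegative and adapted, with $\sum\alpha_t<\infty$ and $\sum\beta_t<\infty$ almost surely. Suppose
$$\mathbb E[X_{t+1}\mid\mathcal F_t]\le(1+\alpha_t)X_t+\beta_t-\zeta_t.$$
Then, almost surely, $X_t$ has a finite limit and $\sum\zeta_t<\infty$.

The next lemma is a quantitative instance of the boundedness of products of projections [26]. Write $s(S)=\sum_{i\in S}s_i$.

*Lemma 3:* Use the identity link, and let $c\ge1/2$. If $s(S)\le c|S|(n-|S|)$ for all $S\subseteq V$ at time zero, then this holds at all times, whatever the pairs and outcomes. In particular, $\|s_t\|_\infty\le c(n-1)$.

*Proof:* Put $f(m)=cm(n-m)$. An update on $\{i,j\}$ changes $s(S)$ only when $S$ contains exactly one of the two items, say $i$. The new value is
$$(1-2\gamma)s(S)+2\gamma\,\frac{s(S\setminus\{i\})+s(S\cup\{j\})+Y}{2}.$$
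Since $f(m-1)+f(m+1)=2f(m)-2c$, this is at most $f(|S|)$. Singletons and their complements give the last assertion. ∎

For every link, it follows that $|g_t|\le B$ for a deterministic constant $B$. For the identity link and $s_0=0$, we may take $c=1/2$ and $B=n$.

### B. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1:* Define the skew-symmetric quantities
$$R_{ij}=\bar Y_{ij}-\psi(s_i^*-s_j^*),\qquad \Delta_{ij}=\psi(s_i-s_j)-\psi(s_i^*-s_j^*).$$
We have $\partial_iU=(1-e^{-\eta v_i})/\eta$, $\sum_iF_i=0$, and $Zp_{ij}=c_{ij}e^{\eta(v_i+v_j)}$. Therefore
$$\langle\nabla U,F\rangle=-\frac1{\eta Z}\sum_j e^{\eta v_j}\sum_{i\sim j}c_{ij}(R_{ij}-\Delta_{ij}).$$
Self-consistency of $s^*$ gives $\sum_{i\sim j}c_{ij}R_{ij}=0$ for each $j$. Pairing the two orientations of each edge in the remaining sum gives (5).

Both variable factors in a term of (5) have the sign of $v_i-v_j$. Since $G$ is connected, $D$ vanishes only for constant $v$. ∎

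*Proof of Theorem 1(a):* Let $\Psi'=\psi$. Equations (2) characterize the minimizer of
$$\sum_{\{i,j\}\in E}q_{ij}\big(\Psi(u_i-u_j)-\bar Y_{ij}(u_i-u_j)\big)$$
over zero-sum vectors $u$. By (1) and connectivity, this function is coercive and has a positive definite Hessian there. Its minimizer $T(q)$ is thus unique and continuous in $q$.

Let $b=\max|\psi^{-1}(\bar Y_{ij})|$. Suppose that two consecutive sorted entries of $T(q)$ differ by more than $b$. Sum (2) over the items above this gap. Internal edges cancel, and every crossing edge contributes a strictly negative term, which is impossible. Hence
$$\|T(q)\|_\infty\le(n-1)b\quad\text{for all positive }q.\tag{7}$$
Brouwer's theorem now gives a fixed point $s^*$ of $s\mapsto T(p(s))$. Any other zero-sum self-consistent $s$ has $D(s)=0$ by Lemma 1, so $s=s^*$. ∎

*Proof of Theorem 1(b):* The Hessian of $U$ is diagonal, with entries $e^{-\eta v_i}$. An update on $\{i,j\}$ therefore satisfies
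$$U(s_{t+1})\le U(s_t)+\langle\nabla U(s_t),s_{t+1}-s_t\rangle+\tfrac12\gamma_t^2B^2e^{\eta\gamma_tB}\big(e^{-\eta v_i}+e^{-\eta v_j}\big).\tag{8}$$
Since $v$ sums to zero, $\sum_ie^{-\eta v_i}=n+\eta^2U$. Taking expectations and using Lemma 1 gives, for a constant $C_0$,
$$\mathbb E[U(s_{t+1})\mid\mathcal F_t]\le(1+C_0\gamma_t^2)U(s_t)+C_0\gamma_t^2-\gamma_t\frac{D(s_t)}{Z(s_t)}.\tag{9}$$
By Lemma 2, $U(s_t)$ converges and $\sum\gamma_tD(s_t)/Z(s_t)<\infty$, almost surely.

The sublevel sets of $U$ are compact. If the limit were positive, $s_t$ would eventually stay in a compact set of zero-sum vectors that excludes $s^*$. On that set $D/Z$ has a positive minimum, contradicting $\sum\gamma_t=\infty$. Thus $U(s_t)\to0$. ∎

*Proof of Theorem 1(c):* As $v\to0$ among zero-sum vectors,
$$U=(\tfrac12+o(1))\|v\|_2^2,\qquad D/Z\ge(\lambda_1-o(1))\|v\|_2^2.$$
Choose $\kappa\in(1,2a\lambda_1)$ and a ball around $s^*$ on which $D/Z\ge(\kappa/a)U$ and $U\ge\|v\|_2^2/4$.

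Fix $T$, and let $A_t$ be the event that $s_T,\dots,s_t$ all lie in this ball. By (9), $u_t=\mathbb E[U(s_t)\mathbf 1_{A_t}]$ satisfies
$$u_{t+1}\le\Big(1-\frac\kappa{t+t_0}\Big)u_t+O(t^{-2}).$$
Since $\kappa>1$, induction gives $u_t=O(1/t)$. By part (b), the probability of $\bigcap_tA_t$ tends to one as $T\to\infty$. Markov's inequality completes the proof. ∎

### C. Proof of Theorem 2

*Part (a).* For an exponential kernel, self-consistency is invariant under adding a constant to all scores. The case $\eta>0$ is Theorem 1(a). The case $\eta<0$ follows by changing the signs of $s$ and $\bar Y$. For $\eta=0$, use the uniqueness of $T(q)$.

*Part (b).* We construct two rigid groups of items, joined by two edges.

**Step 1: the groups.** Let $f=\log K$. If $q\,\partial_1f-2\,\partial_2f$ were constant for both $q=2$ and $q=3$, then $f$ would be affine, and symmetry would make $K$ exponential. Hence, for some $q\in\{2,3\}$, this function is larger at some point $(b,c)$ than at some point $(b',c')$.

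Take the cycle $1,2,\dots,n$ with $n=q+2$. For an edge $e=(i,i+1)$, with indices modulo $n$, write
$$\delta_ex=x_i-x_{i+1},\qquad K_e(x)=K(x_i,x_{i+1}).$$
Call $e_1=(2,3)$ and $e_2=(n,1)$ the *cross* edges, and the others *inner* edges.

Choose $s\in I^n$ with $(s_2,s_3)=(b,c)$ and $(s_1,s_n)=(b',c')$. Let $z$ equal $q\tau$ on $\{1,2\}$ and $-2\tau$ elsewhere, so that $z$ sums to zero. For small $\tau>0$, we have $s+z\in I^n$, and the numbers
$$\Lambda_k=\log K_{e_k}(s+z)-\log K_{e_k}(s)$$
satisfy $\Lambda_1>\Lambda_2$. Also, $\delta_{e_1}z=-\delta_{e_2}z>0$.

**Step 2: the cross edges.** Put $\kappa=(\Lambda_1+\Lambda_2)/2$. For $k=1,2$, define
$$\rho_k=e^{\lambda(\kappa-\Lambda_k)},\qquad r_k=\frac{\psi(\delta_{e_k}(s+z))-\psi(\delta_{e_k}s)}{1-\rho_k}.$$
Since $\rho_1<1<\rho_2$, both $r_k$ are positive. Set
$$\bar Y_{e_k}=\psi(\delta_{e_k}s)+r_k,\qquad a_{e_k}=\frac1{r_kK_{e_k}(s)^\lambda}.$$
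As $\lambda\to\infty$, these data tend to $\psi(\delta_{e_1}(s+z))$ and $\psi(\delta_{e_2}s)$. For large $\lambda$ they therefore lie in $(-1,1)$ and satisfy (1).

The flow on $e_k$ is
$$\phi_k(x)=a_{e_k}K_{e_k}(x)^\lambda\big(\bar Y_{e_k}-\psi(\delta_{e_k}x)\big).$$
Its last factor equals $r_k$ at $s$ and $\rho_kr_k$ at $s+z$. Thus both flows equal $1$ at $s$, and both equal $e^{\lambda\kappa}$ at $s+z$.

Let $F^{\rm cr}=\sum_k\phi_k\nabla\delta_{e_k}$ and $h(u)=\langle z,F^{\rm cr}(s+uz)\rangle$. Then $h(0)=h(1)=0$, and
$$h'(0)=O(\lambda)-\sum_k\frac{\psi'(\delta_{e_k}s)(\delta_{e_k}z)^2}{r_k},$$
$$e^{-\lambda\kappa}h'(1)=O(\lambda)-\sum_k\frac{\psi'(\delta_{e_k}(s+z))(\delta_{e_k}z)^2}{\rho_kr_k}.$$
Both $r_2$ and $\rho_1r_1$ are exponentially small in $\lambda$. Fix $\lambda$ large enough that $h'(0)<0$ and $h'(1)<0$.

**Step 3: the inner edges.** Give each inner edge weight $N$ and datum $\bar Y_e=\psi(\delta_es)$. Up to a positive normalizing factor, the mean field is $NF^{\rm in}+F^{\rm cr}$, where
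$$F^{\rm in}(x)=\sum_{e\text{ inner}}K_e(x)^\lambda\big(\psi(\delta_es)-\psi(\delta_ex)\big)\nabla\delta_e.$$
This field is orthogonal to $z$ everywhere and vanishes on the line $s+\mathbb Rz$. On that line, its Jacobian is minus a weighted Laplacian of the inner edges. The kernel of this Laplacian among zero-sum vectors is $\mathbb Rz$.

Work among vectors with the same sum as $s$, and let $\Pi$ be the orthogonal projection onto $z^\perp$. Self-consistency is equivalent to
$$F^{\rm in}+N^{-1}\Pi F^{\rm cr}=0,\qquad\langle z,F^{\rm cr}\rangle=0.$$
At $N^{-1}=0$, the points $s+uz$ with $u\in\{0,1\}$ solve this system. Its Jacobian there is block triangular and invertible. For large $N$, the implicit function theorem gives a self-consistent vector within $O(1/N)$ of each point.

At either of these vectors, the Jacobian of $NF^{\rm in}$ is $-N$ times an inner Laplacian with weights bounded below, plus a bounded matrix whose range is orthogonal to $z$. Let $J$ be the Jacobian of $NF^{\rm in}+F^{\rm cr}$. For a zero-sum vector $x=\alpha z+y$ with $y\perp z$, we obtain
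$$\langle x,Jx\rangle\le-c_0N\|y\|_2^2+O(\|y\|_2\|x\|_2)+\alpha^2(h'(u)+o(1)),$$
with $c_0>0$ independent of $N$. For large $N$, this is negative for every $x\ne0$. Both vectors are therefore stable. ∎

### D. Proof of Theorem 3

Write $s=s^\eta$, $w=w^\eta$, and $H(w)=-\sum_jw_j\log w_j$. On the complete design, self-consistency reads
$$(\bar Yw)_i=\sum_jw_j\psi(s_i-s_j),\qquad s_i-s_j=\eta^{-1}\log(w_i/w_j).\tag{10}$$

*Part (a).* Since $\psi$ is increasing and $L$-Lipschitz,
$$(\bar Yw)_i\le\frac L\eta\sum_jw_j\log\frac{\max_kw_k}{w_j}\le\frac{LH(w)}\eta\le\epsilon.$$

*Part (b).* By skew-symmetry and part (a),
$$\Delta\,w(S)\,w(V\setminus S)\le\sum_{i\in S}w_i(\bar Yw)_i\le\epsilon\,w(S).$$
If $S$ is a singleton and $\epsilon<\Delta/2$, its item has weight above $1/2$ and hence the largest score.

*Part (c).* Let $w\to w'$ along a sequence $\eta\to\infty$. By (a), $w'$ is a maximal lottery. For any maximal lottery $u$, we have $u^\top\bar Yw=-w^\top\bar Yu\ge0$. Hence (10) gives
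$$\sum_{i,j}u_iw_j\,\eta\,\psi\big(\eta^{-1}\log(w_i/w_j)\big)\ge0.$$
Consider a term with $u_i>0$. There are three cases.

- If $w'_j=0$, the term is at most $Lw_j\log(1/w_j)$, which tends to zero.
- If $w'_i,w'_j>0$, it tends to $\psi'(0)u_iw'_j\log(w'_i/w'_j)$.
- If $w'_j>0=w'_i$, it tends to $-\infty$.

The third case cannot occur, because the sum is nonnegative. Passing to the limit and using Gibbs' inequality gives
$$0\le\sum_{i:u_i>0}u_i\log w'_i+H(w')\le H(w')-H(u).$$
Thus $w'=\bar w$.

Finally, the scores are bounded uniformly in $\eta$ by (7), and $s_j-\max_ks_k\to0$ whenever $\bar w_j>0$. Equation (10) now gives $\psi(s_i-\max_ks_k)\to(\bar Y\bar w)_i$. ∎

### E. Proof of Theorem 4

Throughout Appendices E and F, the design is complete, the link is the identity, and $s_0=0$.

For any zero-sum $s$, let $w$ be the probability vector proportional to $(e^{\eta s_i})_i$, and put $m=\sum_iw_is_i$. Then $m\ge0$, and
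$$F_i(s)\ \text{ is a positive multiple of }\ (\bar Yw)_i+m-s_i.\tag{11}$$
Since $|(\bar Yw)_i|\le1$, it follows that $\|s^\eta\|_\infty\le2$.

*Lemma 4:* Let $r\ge2$ and $\mu=e^{-8\eta r}/n$. For zero-sum $s$ with $\|s\|_\infty\le r$,
$$\mu\|v\|_2^2\le U\le\|v\|_2^2/\mu,\qquad\|\nabla U\|_2\le\|v\|_2/\mu,\qquad D/Z\ge\mu U.$$
If $\|s_t\|_\infty\le r$ and $n\gamma_t\le r$, then
$$\mathbb E[U(s_{t+1})\mid\mathcal F_t]\le(1-\mu\gamma_t)U(s_t)+\gamma_t^2/\mu^2.\tag{12}$$

*Proof:* We have $\|v\|_\infty\le2r$. The Hessian entries of $U$ between $s^\eta$ and $s$ therefore lie in $[e^{-2\eta r},e^{2\eta r}]$. This gives the bounds on $U$ and $\nabla U$.

Also $c_{ij}\ge e^{-2\eta r}$ and $Z\le n^2e^{2\eta r}$. By (5),
$$\frac DZ\ge\frac{e^{-6\eta r}}{n^2}\sum_{i<j}(v_i-v_j)^2=\frac{e^{-6\eta r}}n\|v\|_2^2\ge\mu U.$$
With $B=n$, the last term of (8) is at most $\gamma_t^2n^2e^{3\eta r}\le\gamma_t^2/\mu^2$. ∎

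Lemma 3 only permits $r$ of order $n$. The next lemma reduces this to order $\log n$.

*Lemma 5:* If $\eta\ge1$ and $\sum_t\gamma_t^2\le\delta/(64n^3)$, then with probability at least $1-\delta/2$,
$$-2\le s_t(i)\le17(\log_2n+1)\quad\text{for all }t\text{ and }i.$$

*Proof:* Let $h(u)=\int_0^u\min(1,\max(x,0))\,dx$. We use at most $2n$ test functions: the functions $-s_i$, and
$$\Phi_k(s)=\sum_ih(s_i-17k),\qquad k=0,\dots,\lfloor\log_2n\rfloor.$$
For each test function $f$,
$$f(s_{t+1})-f(s_t)\le\gamma_t\langle\nabla f,F\rangle(s_t)+\xi_t+n^2\gamma_t^2,$$
where the $\xi_t$ are martingale differences with variance at most $n^2\gamma_t^2$. By Kolmogorov's inequality and a union bound, with probability at least $1-\delta/2$, all partial sums of these martingales lie in $[-1/4,1/4]$. We work on this event.

Every test function then has the following property.

(∗) If $f\le Q$ at time zero and at every time when $\langle\nabla f,F\rangle>0$, then $f\le Q+1$ at all times.

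Indeed, start from the last time with positive drift, or from time zero if there is none. One step adds at most $2n\gamma_t\le1/4$. The later steps together add at most $1/2+n^2\sum_t\gamma_t^2<3/4$.

By (11), the drift of $-s_i$ is positive only if $s_i>m-1\ge-1$. Property (∗) gives the lower bound.

For the upper bound, let $N_k$ count the scores above $17k$. We prove by induction that $N_k\le n2^{-k}$ at all times, for $k\le\lfloor\log_2n\rfloor+1$. This is trivial for $k\le0$. Suppose it holds up to some $k$ with $0\le k\le\log_2n$, and put $\ell=17k$.

Since $\sum_iF_i=0$, the drift of $\Phi_k$ equals $-\sum_i(1-h'(s_i-\ell))F_i$. Only items with $s_i<\ell+1$ contribute. If $m\ge\ell+2$, all these items have $F_i\ge0$ by (11), so the drift is nonpositive.

Positive drift therefore implies $m<M:=\ell+2$, which means $\sum_i(s_i-M)e^{\eta(s_i-M)}<0$. Using $\eta\ge1$ and $xe^{-x}\le e^{-x/2}$, we obtain
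$$\sum_{s_i>M}(s_i-M)\le\sum_{s_i<M}e^{-(M-s_i)/2}\le N_k+\sum_{j\ge1}4^{1-j}N_{k-j}.$$
The last step groups the items below $\ell$ into intervals of length 17. At such times, the induction hypothesis gives
$$\Phi_k\le2N_k+\sum_{s_i>M}(s_i-M)\le7n2^{-k}.$$
By (∗), $\Phi_k\le8n2^{-k}$ at all times. Each score above $17(k+1)$ contributes more than 16 to $\Phi_k$, so $N_{k+1}\le n2^{-k-1}$. For $k=\lfloor\log_2n\rfloor$, this forces $N_{k+1}=0$. ∎

*Proof of Theorem 4(a):* Take $r=17(\log_2n+1)$, so that $1/\mu=n^{O(\eta)}$. Set
$$\gamma_t=\frac2{\mu(t+t_0)},\qquad t_0=1+\frac{256n^3}{\delta\mu^2}.$$
These steps satisfy the hypotheses of Lemmas 4 and 5.

Let $A_t$ be the event that $\|s_u\|_\infty\le r$ for all $u\le t$, and put $u_t=\mathbb E[U(s_t)\mathbf 1_{A_t}]$. By (12),
$$u_{t+1}\le\Big(1-\frac2{t+t_0}\Big)u_t+\frac4{\mu^4(t+t_0)^2}.$$
Induction gives $u_t\le Q/(t+t_0)$, where $Q=\max\{t_0u_0,4/\mu^4\}$. Since $u_0\le4n/\mu$, we have $Q\le n^{O(\eta)}/\delta$.

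By Lemma 5 and Markov's inequality, with probability at least $1-\delta$, both $A_t$ holds and $U(s_t)\le2Q/(\delta t)$. The bound $\|v\|_2^2\le U/\mu$ finishes the proof. ∎

*Proof of Theorem 4(b):* Use the deterministic outcomes $Y_{12}=0$ and $Y_{13}=Y_{23}=1$. Then $s^\eta=(1/3,1/3,-2/3)$ for every $\eta$.

A comparison of item 3 with item $j$ moves $s_3$ toward $-(1+s_k)/2$, without passing it, where $k$ is the remaining item. Lemma 3 gives $s_k\ge-1$, so $s_3\le0$ at all times.

For $s_3$ to cross from above $-3/5$ to at most $-3/5$, we need $s_k\ge1/5$. In that state, the pair $\{3,j\}$ has probability at most
$$p_{3j}/p_{jk}=e^{\eta(s_3-s_k)}\le e^{-\eta/5}.$$
An error of at most $1/15$ requires such a crossing. A union bound over $t$ steps and the two choices of $j$ proves the claim. ∎

### F. Proof of Theorem 5

*Part (a).* By Lemma 3, Lemma 4 applies at all times with $r=n$. Its constant is $\mu_t=e^{-8n\eta_t}/n=t^{-o(1)}$. Let $U_t$ denote the function (4) with strength $\eta_t$ and center $s^{\eta_t}$, and put $d_t=s^{\eta_{t+1}}-s^{\eta_t}$.

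We first bound $d_t$. On the cube $\|s\|_\infty\le2$, we have $|\partial_\eta p_{ij}|\le8p_{ij}$, so $F$ is uniformly Lipschitz in $\eta$. The field with strength $\eta_t$ therefore has norm $O(1/t)$ at $s^{\eta_{t+1}}$. Lemmas 1 and 4 at this point give
$$\mu_t^2\|d_t\|_2^2\le\frac DZ=-\langle\nabla U_t,F\rangle\le\frac{\|d_t\|_2}{\mu_t}\,O(1/t).$$
Thus $\|d_t\|_2\le t^{-1+o(1)}$.

Next we compare $U_{t+1}$ with $U_t$ on zero-sum vectors with $\|s\|_\infty\le n$. Each summand of (4) equals $\int_0^{v_i}(v_i-x)e^{-\eta x}dx$. Changing the strength therefore multiplies $U$ by at most $e^{2n|\eta_{t+1}-\eta_t|}=1+O(1/t)$.

By Taylor's theorem and Lemma 4, moving the center adds at most
$$\frac{\|v\|_2\|d_t\|_2+\|d_t\|_2^2}{\mu_t}\le\frac{\mu_t\gamma_t}2U_t+\frac{\|d_t\|_2^2}{2\mu_t^4\gamma_t}+\frac{\|d_t\|_2^2}{\mu_t}\le\frac{\mu_t\gamma_t}2U_t+t^{-4/3+o(1)}.$$
Combining these estimates with (12) gives
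$$\mathbb E[U_{t+1}(s_{t+1})\mid\mathcal F_t]\le\Big(1-\frac{\mu_t\gamma_t}2+O(1/t)\Big)U_t(s_t)+t^{-4/3+o(1)}.$$

Now $\mu_t\gamma_t=t^{-2/3-o(1)}$ dominates $1/t$. For large $t$, the variables $X_t=t^{1/4}U_t(s_t)$ thus satisfy
$$\mathbb E[X_{t+1}\mid\mathcal F_t]\le X_t+t^{-13/12+o(1)}.$$
By Lemma 2, they are almost surely bounded. Hence $\|s_t-s^{\eta_t}\|_2\le t^{-1/8+o(1)}$, and so $\eta_t\|s_t-s^{\eta_t}\|_2\to0$. It follows that $w_t-w^{\eta_t}\to0$. Theorem 3(c) gives both limits.

*Part (b).* Use binary votes with $\bar Y_{12}=0$ and $\bar Y_{31}=\bar Y_{32}=1/2$, so that item 3 is the Condorcet winner. With positive probability, the first comparison is between items 1 and 3, and item 3 loses. Since $\gamma_0=1/2$, the scores become $(1/2,0,-1/2)$.

As long as item 3 is not compared again, the other two scores sum to $1/2$ and differ by at most one. Both are therefore at least $-1/4$. The two pairs $\{1,3\}$ and $\{2,3\}$ then have total probability at most $2e^{-\eta_t/4}p_{12}$.

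The conditional probability that item 3 is never compared again is consequently at least
$$\prod_{t\ge1}\big(1+2e^{-\eta_t/4}\big)^{-1}.$$
This product is positive because $e^{-\eta_t/4}\le t^{-5/4}$ for large $t$. On that event, item 3 remains last. ∎
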